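# MULTIPLIERS AND THE LEGENDRE CONDITION IN SPACES WITHOUT $\ell_1$ OR $\ell_2$

Claude

*Autonomous unpublished manuscript*

## Introduction

Let a functional $G$ on a Banach space $R$ be minimized subject to an equation $F(r)=0$ with values in a Banach space $S$, both $F$ and $G$ being of class $C''$. Goldstine [11, Theorem 4.2] proved that the multiplier rule holds at a minimizing point, whatever the range of the differential $f$ of $F$ may be. But once $f$ fails to be onto, his rule is satisfied by a possibly discontinuous functional annihilating that range, and it says nothing about the minimum.

When the range has finite codimension $\nu$, a remedy is known. By the index theorem of Agrachev and Sarychev [2] and Arutyunov [3], some multiplier has a second variation of index at most $\nu$ on the kernel of $f$; see [4], [7] for refinements. When the codimension is infinite, as it is whenever the range is not closed, the second-order results known to us are of other kinds. The theory of 2-regularity [5] needs a linear operator formed from the first two differentials to be onto. Avakov and Arutyunov [6] give inverse function theorems and necessary conditions for non-closed ranges. Frankowska's mapping theorems [10] use variations at all neighboring points, and pass to their convex hulls under smoothness assumptions on the norm of $S$.

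Here we find a form of the index theorem for infinite codimension. Suppose that $S$ contains no subspace isomorphic to $\ell_1$ or $\ell_2$, and that either $R$ has type 2 or $S$ has type greater than 1. Then at a minimizing point there is, for each $\varepsilon>0$, a continuous pair $(l,L)$ of norm one that satisfies the multiplier rule to within $\varepsilon$, and whose second variation is at most $-\varepsilon|h|^2$ on no infinite-dimensional subspace of the kernel. Neither a closed range nor normality is assumed. For separable $S$ the restriction is exact: if $S$ contains $\ell_1$ or $\ell_2$, the statement fails for a quadratic $F$ on Hilbert space. Thus, for Hilbert $R$, it is true when $S$ is $c_0$ or $\ell_q$ with $1<q<\infty$, $q\ne2$, and false when $S$ is $\ell_1$ or $\ell_2$. The type assumption cannot be dropped, and $\varepsilon$ cannot be taken to be zero.

The full result, Theorem 4.1, restricts $S$ only modulo a part of the range of $f$, and it also gives conditions for an exact multiplier of bounded index. It contains the index theorem when the kernel is complemented, but does not lower the numerical bound in finite codimension.

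Sections 1–3 prepare and prove a mapping theorem. The iteration there follows the pattern of Nash [13] and Frankowska [10]. The main new step is the approximation argument of Section 2, which requires no smoothness of the norms. Section 4 gives the multiplier rule, and Section 5 the converse results. In the last section we obtain, under the hypotheses of Section 1 and a second-order condition on $F$, a continuous multiplier with $l=1$ even though the range need not be closed.

## 1. Formulation of the problem

All spaces are real, and all norms are written $|\ |$. The maps $F$ and $G$ are twice continuously Fréchet differentiable on an open subset of $R$. A point is *admissible* if $F$ vanishes there, and *minimizing* if it gives $G$ a local minimum among the admissible points. At an admissible point $\tilde r$ we put $f=dF(\tilde r)$ and $g=dG(\tilde r)$, and we denote their kernels by $R_f$ and $R_g$.

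A *pair* is an element $\lambda=(l,L)$ of $\mathbb R\times S^*$, with norm $|l|+|L|$. It is a *multiplier* if $\lambda\neq0$ and $lg+Lf=0$. Its *second variation* is
$$H_\lambda(h)=l\,d^2G(\tilde r;h,h)+L\,d^2F(\tilde r;h,h).$$
The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

Goldstine's rule is equivalent to saying that $(g,f)$ does not map $R$ onto $\mathbb R\times S$. By duality, this means that for each $\varepsilon>0$ some pair of norm one has $|lg+Lf|\le\varepsilon$. We shall ask more of the pair. We call $\lambda$ an *$\varepsilon$-Legendre pair* if
$$l\ge0,\qquad |lg+Lf|\le\varepsilon, \tag{1.1}$$
and there is no closed infinite-dimensional subspace $E$ of $R$ on which $f$ is compact and
$$H_\lambda(h)\le-\varepsilon|h|^2\qquad(h\in E). \tag{1.2}$$
In particular there is no such subspace in $R_f$. If $R$ is a Hilbert space, the essential spectrum of $H_\lambda$ on $R_f$ then lies in $[-\varepsilon,\infty)$.

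An operator is *$\ell_2$-singular* if it is bounded below on no subspace isomorphic to $\ell_2$. A space has *type $q$* if, for some $C$, the average of $|\sum\pm x_i|^q$ over all signs is always at most $C\sum|x_i|^q$. Our hypotheses are these.

I. There is a closed subspace $R_1$ of $R$, possibly zero, on which $f$ is bounded below, and for which the quotient map $\pi:S\to Z=S/f(R_1)$ has the following properties:

(a) $Z$ contains no subspace isomorphic to $\ell_1$;

(b) either $\pi$ is $\ell_2$-singular, or $dF(r)-f$ is $\ell_2$-singular for every $r$ near $\tilde r$.

II. Either $R$ has type 2, or $Z$ has type $q$ for some $q>1$.

If $S$ contains neither $\ell_1$ nor $\ell_2$, then I holds with $R_1=0$ for every $F$. If $S=\ell_q$ with $1<q<\infty$, $q\ne2$, both hypotheses hold for every $R$ and $F$. They also hold when $S$ is a Hilbert space and each $dF(r)-f$ is compact.

We shall use two known results. The first follows from theorems of Rosenthal [15] and of Bourgain, Fremlin and Talagrand [9]; see [8, Proposition 4.4]. The second is in [1, Chapter 20].

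LEMMA 1.1. *In a Banach space containing no subspace isomorphic to $\ell_1$, each point in the weak closure of a bounded set is the weak limit of a sequence from that set.*

LEMMA 1.2. *Let $Q$ be a homogeneous quadratic map from a finite-dimensional space to $\mathbb R^k$, $k\ge1$. If $\lambda Q$ has index at least $k$ for every linear functional $\lambda\ne0$, then there is a point $h_0$ at which $Q(h_0)=0$ and $dQ(h_0)$ is onto.*

## 2. Approximation by second differentials

In this section and the next there is no minimum problem. We consider a map $\Phi$ of class $C''$ from a neighborhood of $0$ in a Banach space $X$ to a Banach space $Y$, with $\Phi(0)=0$, and we write
$$A=d\Phi(0),\qquad B=d^2\Phi(0),\qquad Q(h)=\tfrac12B(h,h).$$
We assume that $\Phi$ satisfies I and II at $0$, with a subspace $X_1$ in the role of $R_1$. Thus $\pi$ now maps $Y$ onto $Z=Y/A(X_1)$, and $|A\xi|\ge b|\xi|$ on $X_1$ for some $b>0$.

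A *test space* is a subspace of $X$, isomorphic to $\ell_2$, on which $A$ is compact. A continuous seminorm on $X$ is *negligible* if its infimum on the unit sphere of each test space is zero.

LEMMA 2.1. *Finite sums of negligible seminorms are negligible, and so are their uniform limits on the unit ball.*

The statement about limits is clear. Let $p,p'$ be negligible, and give a test space an equivalent Hilbert norm. Its closed infinite-dimensional subspaces are again test spaces. We can therefore choose in succession orthonormal vectors $e_n$ with $\sum p(e_n)$ as small as we please. Then $p$ is uniformly small on the unit sphere of their closed span, and this sphere has points at which $p'$ is small. ∎

LEMMA 2.2. *The following seminorms in $h$ are negligible: $|Ah|$; $|\pi B(x,h)|$ for each $x\in X$; and, for each $x$ sufficiently near $0$,*
$$p_x(h)=\inf_{\xi\in X_1}|d\Phi(x)(h+\xi)|.$$

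The first is negligible by compactness. Put $D=d\Phi(x)-A$. Under the second alternative of I(b) we have $p_x(h)\le|Ah|+|Dh|$, while $B(x,\cdot)$ is the norm limit of $(d\Phi(sx)-A)/s$ as $s\to0$. Lemma 2.1 then applies.

Suppose instead that $\pi$ is $\ell_2$-singular. Then so is $\pi U$ for every bounded operator $U$ into $Y$, and this disposes of $|\pi B(x,h)|$. To treat $p_x$, assume $|D|\le b/4$, and give a test space $E$ an equivalent Hilbert norm. Let $U:E\to Y$ be a nonzero bounded operator such that
$$Uh\in d\Phi(x)(h+X_1)\qquad(h\in E). \tag{2.1}$$
Since $\pi U$ is $\ell_2$-singular, there are orthonormal $e_n\in E$ and points $y_n\in Y$ with $\pi y_n=\pi Ue_n$ and $\sum|y_n|\le|U|/8$. On the closed span $E'$ of the $e_n$ define $T$ by $Te_n=y_n$. Then $U-T=A\Xi$ on $E'$, where $\Xi:E'\to X_1$ is linear and $|\Xi|\le9|U|/(8b)$. The operator
$$U-d\Phi(x)\Xi=T-D\Xi$$
satisfies (2.1) on $E'$ and has norm at most $|U|/2$. Starting from $U=d\Phi(x)$ and repeating, we obtain operators of arbitrarily small norm that satisfy (2.1) on infinite-dimensional subspaces. Since (2.1) implies $p_x(h)\le|Uh|$, the lemma follows. ∎

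Now let $\Lambda$ be a finite-dimensional subspace of $Y^*$ whose members satisfy $\lambda A=0$, and let $Y_0$ be their common kernel. Until the end of Section 3 we assume the following.

(C) There is a $c>0$ such that every $\lambda\in Y^*$ whose restriction to $Y_0$ has norm one satisfies either $|\lambda A|\ge c$, or $\lambda Q(h)\ge c|h|^2$ on some test space.

We wish to approximate points of $Y_0$ by values $Au+Q(h)$. Convex combinations of values of $Q$ serve this purpose only if the cross terms are small, and so we keep account of those terms.

A *system* $\sigma$ consists of points $u,h_1,\dots,h_m$ in the unit ball of $X$ and weights $t_i\ge0$ with sum one. Its *value*, and its *defect* relative to a negligible seminorm $p$, are
$$v(\sigma)=\pi\Big(Au+\sum_i t_iQ(h_i)\Big),\qquad \delta_p(\sigma)=\sum_ip(h_i)+\sum_{i<j}|\pi B(h_i,h_j)|.$$
The seminorm $p_\sigma(h)=\sum_i|\pi B(h_i,h)|$ is negligible. Given systems $\sigma_1,\dots,\sigma_n$ and numbers $a_j\ge0$ with sum one, we form their *mixture* by taking $u=\sum a_ju_j$, joining the lists of points $h_i$, and multiplying the weights of $\sigma_j$ by $a_j$. The value and defect of the mixture are
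$$\sum_ja_jv(\sigma_j),\qquad \sum_j\delta_{p+p_{\sigma_1}+\cdots+p_{\sigma_{j-1}}}(\sigma_j). \tag{2.2}$$

LEMMA 2.3. *If $y\in Y_0$, $|y|\le c$, $p$ is negligible, and $\eta>0$, then there is a system with $\delta_p(\sigma)<\eta$ and $|v(\sigma)-\pi y|<\eta$.*

We first obtain a weak approximation, by a convexity argument like the one for joint essential numerical ranges [12]. Let $V(p,\eta)$ be the set of values of systems with $\delta_p(\sigma)<\eta$. As $p$ and $\eta$ vary, these sets are uniformly bounded and directed downward. The intersection $K$ of their weak* closures in $Z^{**}$ is weak* compact and contains $0$.

The set $K$ is convex. Indeed, if $\delta_p(\sigma)<\eta$ and $0\le a\le1$, then (2.2) gives
$$a\,v(\sigma)+(1-a)\,V\big(p+p_\sigma,\ \eta-\delta_p(\sigma)\big)\subset V(p,\eta).$$
Hence $a\,v(\sigma)+(1-a)K$ lies in the weak* closure of $V(p,\eta)$. Taking closures once more, we see that $aK+(1-a)K$ does too.

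Next, $z=\pi y$ belongs to $K$. Otherwise some $\mu\in Z^*$ has $\mu z>\sup_K\mu\ge0$. We may normalize $\lambda=\mu\pi$ to have norm one on $Y_0$, so that $\mu z\le c$. Apply (C) to $\lambda$. In the first case use systems whose only point $h_1$ is zero. In the second use $u=0$ and a single unit vector $h_1$ of the test space with $p(h_1)<\eta$. Either way $\sup\mu\ge c$ on every $V(p,\eta)$. By compactness $\sup_K\mu\ge c$, a contradiction.

Thus $z$ is in the weak closure of every $V(p,\eta)$, and by Lemma 1.1 it is the weak limit of a sequence from each of them. Now fix $p$ and $\eta$. By countably many successive enlargements we can build a countable family $\Sigma=\{\sigma_1,\sigma_2,\dots\}$ of systems with the following property. For every finite subfamily $\Sigma'$ and every $n$, the family $\Sigma$ contains a sequence of systems whose values converge weakly to $z$, and whose defects relative to $p+\sum_{\sigma\in\Sigma'}p_\sigma$ are less than $1/n$.

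Put $p_n=p+p_{\sigma_1}+\cdots+p_{\sigma_n}$. The bounded set
$$\{(v(\sigma),1/n):\ n\ge1,\ \sigma\in\Sigma,\ \delta_{p_n}(\sigma)<1/n\}\subset Z\times\mathbb R$$
has every $(z,1/n)$ in its weak closure, and therefore also $(z,0)$. A second use of Lemma 1.1 yields $\tau_j\in\Sigma$ and $n_j\to\infty$ such that $v(\tau_j)\to z$ weakly and $\delta_{p_{n_j}}(\tau_j)<1/n_j$. Each $p_{\tau_i}$ is a summand of $p_n$ for large $n$. We may therefore pass to a subsequence for which
$$\delta_{p+p_{\tau_1}+\cdots+p_{\tau_{j-1}}}(\tau_j)<2^{-j}\eta\qquad(j=1,2,\dots).$$
By Mazur's theorem some finite convex combination of the $v(\tau_j)$ is within $\eta$ of $z$ in norm. By (2.2) the corresponding mixture has defect less than $\eta$. ∎

Hypothesis II allows us to replace a system by a single vector of controlled norm.

LEMMA 2.4. *For each $\theta>0$ there is a constant $C$ with the following property. If $y\in Y_0$, $|y|\le1$, $p$ is negligible, and $\eta>0$, then there are $u,h\in X$ with*
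$$|u|\le C,\qquad|h|\le C,\qquad p(h)<\eta,\qquad|Au+Q(h)-y|<\theta.$$
*The constant does not depend on $y$, $p$, or $\eta$.*

To see this, apply Lemma 2.3 to $cy$, with $\eta'=\min(c\theta/3,\ \eta\sqrt c)$ in place of $\eta$. If $X$ has type 2, choose signs so that
$$h'=\sum_i\pm\sqrt{t_i}\,h_i$$
has norm bounded by a constant depending only on $X$.

If instead $Z$ has type $q>1$, we first change the weights by Maurey's sampling method [14]. Draw $m$ indices independently with probabilities $t_i$. By symmetrization and the type inequality, the expected distance from the mean of the sampled vectors $\pi Q(h_i)$ to $\sum t_i\pi Q(h_i)$ is at most a fixed multiple of $m^{1/q-1}$. So for an $m$ independent of $y,p,\eta$ we can replace the weights by others, at most $m$ of them nonzero, and change the value by less than $c\theta/3$. With these weights $|h'|\le\sqrt m$.

In both cases $p(h')<\eta'$, and the cross terms in $\pi Q(h')$ have total norm less than $\eta'$. Put $h=h'/\sqrt c$, and divide the point $u$ of the system by $c$. Then $p(h)<\eta$ and $|\pi(Au+Q(h)-y)|<\theta$. Adding a suitable $\xi\in X_1$ to $u$ removes $\pi$ from this inequality. The norm of $\xi$ is bounded independently of $y,p,\eta$, because $|A\xi|\ge b|\xi|$. ∎

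## 3. A mapping theorem

The vector furnished by Lemma 2.4 can be made almost invisible to the differential at any one nearby point. A step in its direction then acts only through the second differential.

LEMMA 3.1. *For each $\theta>0$ there are $C_1,\rho>0$ such that, whenever $|x|\le\rho$, $y\in Y_0$, and $|y|\le\rho$, some $w$ satisfies*
$$|w|\le C_1|y|^{1/2},\qquad|\Phi(x+w)-\Phi(x)-y|\le\theta|y|.$$

We may suppose that $s=|y|^{1/2}>0$. Apply Lemma 2.4 with $\theta/2$, the point $y/s^2$, the seminorm $|Ah|+p_x(h)$, and $\eta=s^2$. We obtain $u,h$ of norm at most $C$, together with a $\xi\in X_1$ for which $|d\Phi(x)(h+\xi)|<s^2$. For small $\rho$ the operator $d\Phi(x)$ is bounded below by $b/2$ on $X_1$, and hence
$$\tfrac12b|\xi|\le2s^2+C\,|d\Phi(x)-A|.$$
Thus $\xi\to0$ uniformly as $\rho\to0$. Put $w=s(h+\xi)+s^2u$. For small $\rho$ we have $|w|\le(C+1)s$, and Taylor's formula gives
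$$\Phi(x+w)-\Phi(x)=d\Phi(x)w+Q(w)+o(s^2)=s^2\big(Au+Q(h)\big)+o(s^2),$$
uniformly as $\rho\to0$. The right side is within $\theta s^2$ of $y$ once $\rho$ is small. ∎

This lemma reaches only the directions in $Y_0$. The finitely many others will be reached by linear steps. Let $N$ be the kernel of $A$.

THEOREM 3.1. *Assume* I, II, *and* (C), *and suppose that some $h_0\in N$ satisfies*
$$Q(h_0)\in Y_0,\qquad B(h_0,N)+Y_0=Y. \tag{3.1}$$
*Then there is a $\kappa$ such that every sufficiently small $y\in Y$ equals $\Phi(x)$ for some $x$ with $|x|\le\kappa|y|^{1/2}$. If $\Lambda=0$, then* (3.1) *holds with $h_0=0$, and moreover every $x$ near $0$ lies within $\kappa|\Phi(x)|^{1/2}$ of a zero of $\Phi$.*

The last assertion follows by iterating Lemma 3.1 with $\theta=1/2$, since the lengths of the steps are bounded by a geometric series.

For the first, we begin by fixing the constants. Scale $h_0$ so that $|Q(h_0)|\le1$. There are a finite-dimensional $N_0\subset N$ and an $a\ge1$ such that every $y\in Y$ can be written
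$$y=B(h_0,n)+y',\qquad n\in N_0,\quad y'\in Y_0,\quad|n|,|y'|\le a|y|. \tag{3.2}$$
Let $M\ge1$ bound $|d^2\Phi|$ near $0$, and take $C_1,\rho$ from Lemma 3.1 with $\theta=1/(8a)$. Put $C_2=2a+C_1\sqrt a$ and $\beta=1/(8Ma)$. Choose $0<\gamma\le1/3$ so that
$$6Ma^2\gamma\le1/8,\qquad4C_2\sqrt{3\gamma}\le\beta.$$
The symbols $O$ and $o$ below refer to a parameter $t\to0+$, and are uniform in the other variables.

The seminorm
$$p(h)=|Ah|+|\pi B(h_0,h)|+\sup\{|\pi B(n,h)|:\ n\in N_0,\ |n|\le1\}$$
is negligible, being dominated by a finite sum of negligible ones. Lemma 2.4 gives $u,h_1$, bounded independently of $t$, with
$$p(h_1)<t^2,\qquad|Au+Q(h_1)+Q(h_0)|<\gamma.$$
There is also a bounded $\xi_0\in X_1$ with $|A\xi_0+B(h_0,h_1)|\le t^2$. Set
$$x_0=t(h_0+h_1)+t^2(u+\xi_0).$$
Taylor's formula shows that $|\Phi(x_0)|\le2\gamma t^2$ for small $t$.

We claim that for small $t$, whenever $|x-x_0|\le\beta t$ and $|y|\le3\gamma t^2$, there is an $x'$ with
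$$|x'-x|\le C_2|y|^{1/2},\qquad|\Phi(x')-\Phi(x)-y|\le|y|/2. \tag{3.3}$$
Decompose $y$ by (3.2). Since $p(h_1)<t^2$, there is a $\xi\in X_1$ with $|A\xi+B(h_1,n)|\le t^2|n|$, and $|\xi|=O(|y|)$. Put $w=n/t+\xi$. For small $t$,
$$|w|\le2a|y|/t\le2a|y|^{1/2}.$$
Because $An=0$ and $d\Phi(x)=A+B(x,\cdot)+o(t)$, we have
$$d\Phi(x)w=B(h_0,n)+t^{-1}B(x-x_0,n)+o(|y|).$$
The middle term has norm at most $Ma\beta|y|=|y|/8$. The remainder in the first-order Taylor formula at $x$ is at most $M|w|^2/2\le6Ma^2\gamma|y|\le|y|/8$. Therefore, for small $t$,
$$|\Phi(x+w)-\Phi(x)-B(h_0,n)|\le3|y|/8.$$
Now apply Lemma 3.1 at $x+w$ to $y'$. This adds a step of length at most $C_1(a|y|)^{1/2}$ and an error of at most $|y|/8$, and (3.3) follows.

Finally, let $|y_*|\le\gamma t^2$. Starting at $x_0$, obtain $x_{j+1}$ from $x_j$ by applying (3.3) to $y=y_*-\Phi(x_j)$. These errors are at most $3\gamma t^22^{-j}$. The steps have total length at most $4C_2\sqrt{3\gamma}\,t\le\beta t$, so the process never leaves the region where (3.3) applies. Its limit $x$ has $\Phi(x)=y_*$ and $|x|=O(t)$. For $y_*\neq0$ the choice $t=(|y_*|/\gamma)^{1/2}$ completes the proof. ∎

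## 4. The multiplier rule

We return to the problem of Section 1.

THEOREM 4.1. *Let $\tilde r$ be a minimizing point at which* I *and* II *hold. Let $\Lambda$ be any linear space, of finite dimension $k\ge0$, of pairs satisfying $lg+Lf=0$. Then at least one of the following is true.*

(A) *$\Lambda$ contains a multiplier with $l\ge0$ whose second variation has index at most $k-1$ on $R_f\cap R_g$.*

(B) *For every $\varepsilon>0$ there is an $\varepsilon$-Legendre pair at distance one from $\Lambda$.*

Suppose that (A) is false, and that (B) is false for a certain $\varepsilon$. Let $X=R\times\ell_2$ and $Y=\mathbb R\times S$, the latter with the maximum norm, and define
$$\Phi(h,\omega)=\big(G(\tilde r+h)-G(\tilde r)+|\omega|^2,\ F(\tilde r+h)\big).$$
Then $Y^*$ is the space of pairs, and
$$A(h,\omega)=(gh,fh),\qquad\lambda Q(h,\omega)=\tfrac12H_\lambda(h)+l|\omega|^2.$$

Hypotheses I and II pass to $\Phi$, with $X_1=R_1\times0$. Indeed, choose $\mu\in S^*$ with $\mu f=g$ on $R_1$. The map $(a,s)\mapsto(a-\mu s,\pi s)$ identifies $Y/A(X_1)$ with $\mathbb R\times Z$. Neither a one-dimensional summand nor an operator of rank one affects the hypotheses, and $X$ has type 2 if $R$ has.

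We next verify (C). Choose $0<c\le1/2$ with
$$c\,\big(1+|g|+|d^2G(\tilde r)|\big)\le\varepsilon/8.$$
Let $\lambda=(l,L)$ have norm one on $Y_0$; equivalently, its distance from $\Lambda$ is one. If $l\le-c$, then $\lambda Q(x)\le-c|x|^2$ on the test space $0\times\ell_2$.

Otherwise $\lambda'=(\max(l,0),L)$ is within $c$ of $\lambda$, so its distance $d$ from $\Lambda$ is at least $1/2$. The pair $\lambda'/d$ is not $\varepsilon$-Legendre, and there are two possibilities. If $|\lambda'A|>\varepsilon/2$, then $|\lambda A|\ge c$. If not, then $H_{\lambda'}(h)\le-\varepsilon|h|^2/2$ on a closed infinite-dimensional subspace $E$ on which $f$ is compact. Such an $E$ is isomorphic to a Hilbert space, since $-H_{\lambda'}$ is the square of an equivalent norm. Hence $E\times0$ contains a test space, and on it $\lambda Q(x)\le-c|x|^2$. Applying all this to $-\lambda$, we obtain (C).

It remains to find $h_0$. If $k=0$ we take $h_0=0$. If $k\ge1$, then for each nonzero $\lambda\in\Lambda$ the form $\lambda Q$ has index at least $k$ on
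$$N=(R_f\cap R_g)\times\ell_2.$$
For $l\ge0$ this is because (A) is false, and for $l<0$ it is because of the factor $\ell_2$. Negative definiteness on a fixed finite-dimensional subspace is an open condition on $\lambda$, and the unit sphere of $\Lambda$ is compact. So one finite-dimensional subspace of $N$ serves for all $\lambda$. Lemma 1.2, applied to the map induced by $Q$ from that subspace to $Y/Y_0$, gives (3.1).

By Theorem 3.1, the equation $\Phi(h,\omega)=(-\tau,0)$ has solutions tending to zero as $\tau\to0+$. The points $\tilde r+h$ are admissible and satisfy $G(\tilde r+h)\le G(\tilde r)-\tau$. This contradicts the minimizing property of $\tilde r$. ∎

The smallest choice of $\Lambda$ gives the announced strengthening of Goldstine's rule.

COROLLARY 4.1. *At a minimizing point where* I *and* II *hold there is, for every $\varepsilon>0$, an $\varepsilon$-Legendre pair of norm one. If $f(R)$ is closed, this pair can be taken to be a multiplier.*

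The first statement is the case $\Lambda=0$. If $f(R)$ is closed, then $(g,f)$ and its adjoint have closed ranges. Hence, for small $\varepsilon'$, an $\varepsilon'$-Legendre pair of norm one is within $O(\varepsilon')$ of a multiplier. If the first component of that multiplier is negative, it is $O(\varepsilon')$, and multipliers with $l=1$ exist. Adding a small multiple of a fixed one makes the component zero. After normalization we have an $O(\varepsilon')$-Legendre multiplier. ∎

The largest choice of $\Lambda$ recovers the index theorem of [2], [3] for complemented kernels.

COROLLARY 4.2. *If $f(R)$ has finite codimension $\nu$ and $R_f$ is complemented, then a minimizing point has a multiplier with $l\ge0$ whose second variation has index at most $\nu$ on $R_f$.*

Take for $R_1$ a complement of $R_f$. Then $Z$ is finite-dimensional, and I and II hold. Let $\Lambda$ consist of all pairs with $lg+Lf=0$. Since the range is closed, (B) is false. Either $R_f\subset R_g$ and $k=\nu+1$, or $R_f\cap R_g$ is a hyperplane in $R_f$ and $k=\nu$. In both cases (A) gives the result. ∎

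## 5. Necessity of the hypotheses

For closed ranges and a Hilbert domain we can say exactly which differentials guarantee the rule.

THEOREM 5.1. *Let $R$ be a separable Hilbert space and $S$ a separable Banach space. Let $f:R\to S$ be a bounded linear operator with closed range and infinite-dimensional kernel. The following are equivalent.*

(i) *The quotient map $\pi:S\to S/f(R)$ is bounded below on no subspace isomorphic to $\ell_1$ or $\ell_2$.*

(ii) *Whenever $0$ is a minimizing point of a problem with $dF(0)=f$, there are $\varepsilon$-Legendre pairs of norm one for all $\varepsilon>0$.*

*If* (i) *fails, then* (ii) *fails for a polynomial $F$ of degree two and a linear $G$.*

Assume (i), and let $R_1=R_f^\perp$. If the quotient contained $\ell_1$, bounded lifts of its basis would span a copy of $\ell_1$ on which $\pi$ is bounded below. Hence I and II hold, and (ii) follows from Corollary 4.1.

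Assume now that (i) fails. For $q=1$ or $q=2$ there is a bounded operator $J:\ell_q\to S$ with $|\pi Jw|\ge2|w|$. Let $v_n$ be a dense sequence in the unit ball of $S$, each term being repeated infinitely often. If $q=2$, identify $R_f$ with $\ell_2$, index the domain of $J$ by pairs of integers, and set
$$P(x)=J\big((x_ix_j)_{i,j}\big)+\sum_nx_n^2v_n.$$
If $q=1$, identify $R_f$ and the domain of $J$ with the complex spaces $\ell_2$ and $\ell_1$, regarded as real spaces, and set
$$P(x)=J\big((x_n^2)_n\big)+\sum_n|x_n|^2v_n.$$
In both cases $P$ is a continuous quadratic map with $|\pi P(x)|\ge|x|^2$. Define $F(r)=fr+P(x)$, where $x$ is the orthogonal projection of $r$ on $R_f$. The origin is the only admissible point, so it is minimizing for every $G$. We take $G=g$ linear, with norm one on $R_f$.

Let $L\ne0$. The set $\mathcal N$ of indices $n$ with $Lv_n\le-\frac34|L|$ is infinite. If $q=2$, the functional $LJ$ is a square-summable matrix. For $x$ supported far enough out in $\mathcal N$, the first term of $LP(x)$ is therefore at most $\frac14|L||x|^2$. If $q=1$, write $LJw=\operatorname{Re}\sum a_nw_n$, and choose complex $\zeta_n$ of modulus one with $\operatorname{Re}(a_n\zeta_n^2)=0$. The first term of $LP$ then vanishes on the closed real span of the vectors $\zeta_ne_n$, $n\in\mathcal N$, where $e_n$ is the standard basis.

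Thus in both cases every pair has $H_\lambda(x)=2LP(x)\le-|L||x|^2$ on a closed infinite-dimensional subspace of $R_f$. A pair of norm one satisfying (1.1) has $l\le\varepsilon$, and hence $|L|\ge1-\varepsilon$. For $\varepsilon\le1/2$ it cannot be $\varepsilon$-Legendre. ∎

Taking $f=0$ and using Corollary 4.1, we obtain a characterization of spaces.

COROLLARY 5.1. *For a separable Banach space $S$ the following are equivalent: $S$ contains neither $\ell_1$ nor $\ell_2$; every minimizing point of every problem with Hilbert domain and constraint values in $S$ has $\varepsilon$-Legendre pairs of norm one for all $\varepsilon>0$.*

Nor can type 2 in hypothesis II be replaced by a smaller type.

THEOREM 5.2. *For each $1<q<2$ there is a problem in which $R$ has type $q$, $S$ is isometric to a subspace of $c_0$, and a minimizing point has no $\frac12$-Legendre pair of norm one.*

Let $R=\mathbb R\times\ell_q(\ell_2)$, and let $S$ be the $c_0$-sum of the spaces $\ell_1^n$. Since $\ell_1^n$ embeds isometrically in $\ell_\infty^{2^n}$, the space $S$ embeds in $c_0$, and I holds. Let $W$ consist of the points of the unit ball of $S$ having at most one nonzero coordinate in each block. Then $\inf_WL=-|L|$ for all $L\in S^*$. Choose a dense sequence $v_j$ in $W$, and let $v\in S$ have every coordinate of its $n$th block equal to $1/(n\log(n+1))$. For $x=(x_j)$, $x_j\in\ell_2$, put
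$$G(t,x)=t,\qquad F(t,x)=\sum_j|x_j|^2v_j-t^2v.$$

If $F(t,x)=0$, sum the $(q/2)$th powers of the absolute values of the coordinates of $t^2v$ in the $n$th block. Since $q/2<1$, we find
$$|t|^q\,n^{1-q/2}\big(\log(n+1)\big)^{-q/2}\le\sum_j|x_j|^q$$
for all $n$. Hence $t=0$, and the origin is minimizing. There $f=0$, so a pair of norm one satisfying (1.1) with $\varepsilon=1/2$ has $|L|\ge1/2$. Choosing $j$ with $Lv_j\le-|L|/2$, we obtain (1.2) on the $j$th copy of $\ell_2$. ∎

Finally, $\varepsilon$ cannot be taken to be zero in Corollary 4.1. Define $D:\ell_2\to\ell_3$ by $Du=(2^{-n}u_n)$, choose $v\in\ell_3$ outside its range, and let $F(t,u)=Du-t^2v$ and $G(t,u)=t$. The origin is the only admissible point, and I and II hold. Since $D$ has dense range, there is no continuous multiplier at all.

## 6. Points normal to the second order

We say that an admissible point is *normal to the second order* if, for some $\varepsilon>0$, no pair $(0,L)$ with $|L|=1$ is $\varepsilon$-Legendre. This condition concerns $F$ alone, and it holds whenever $f$ is onto. At such points the approximate rule yields an exact one, and the second-order condition of [11, Theorem 6.1] extends to non-closed ranges.

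THEOREM 6.1. *Let $\tilde r$ be a minimizing point, normal to the second order, at which* I *and* II *hold. Then there is a continuous linear functional $L$ on $S$ with $g+Lf=0$. For every such $L$,*
$$H_{(1,L)}(h)\ge0\quad\text{whenever}\quad h\in R_f\ \text{ and }\ d^2F(\tilde r;h,h)\in\overline{f(R)}.$$
*If $f(R)$ is dense, then $L$ is unique and the inequality holds throughout $R_f$.*

By Corollary 4.1 there are $\varepsilon_n$-Legendre pairs $(l_n,L_n)$ of norm one with $\varepsilon_n\to0$. If $l_n\to0$ along a subsequence, then for each fixed $\varepsilon$ the pairs $(0,L_n/|L_n|)$ along it would eventually be $\varepsilon$-Legendre. This is excluded. Hence $L_n/l_n$ is bounded for large $n$, and any weak* cluster point $L$ satisfies $g+Lf=0$.

Normality to the second order also gives (C) for $\Phi(x)=F(\tilde r+x)$ and $\Lambda=0$. So by Theorem 3.1 each $r$ near $\tilde r$ is within $\kappa|F(r)|^{1/2}$ of an admissible point. Given $h$ as in the theorem and $\eta>0$, choose $u$ with
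$$|fu+\tfrac12d^2F(\tilde r;h,h)|<\eta^2.$$
For small $t>0$ the point $\tilde r+th+t^2u$ is then within $\kappa\eta t$ of an admissible point. Since $\eta$ is arbitrary, there are admissible points $r_n=\tilde r+t_nh_n$ with $t_n\to0+$ and $h_n\to h$. The function $G+LF$ has zero differential at $\tilde r$ and agrees with $G$ at admissible points. Consequently
$$0\le G(r_n)-G(\tilde r)=\tfrac12t_n^2\big(H_{(1,L)}(h)+o(1)\big).$$
This proves the inequality, and the last statement is immediate. ∎

For an illustration, let $R=\ell_2\times\ell_2$ and $S=\ell_3$. With $D$ as in Section 5 and $v_n$ dense in the unit ball of $S$, put
$$F(u,x)=Du+\sum_nx_n^2v_n+\chi(u,x), \tag{6.1}$$
where $\chi$ is any map of class $C''$ that vanishes at the origin together with its first two differentials. The range of $f$ is dense and not closed, so Goldstine's rule holds at the origin for every $G$. No bounded operator from a Hilbert space maps onto $\ell_3$. Hence no differential of $F$ is onto, and no direction is 2-regular.

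On the other hand, for $L\neq0$ we have $H_{(0,L)}\le-\frac32|L||x|^2$ on the span of the infinitely many coordinates $x_n$ with $Lv_n\le-\frac34|L|$. The origin is therefore normal to the second order. Every $G$ minimized there has a unique continuous multiplier with $l=1$, and its second variation is nonnegative on $R_f$. For the linear constraint $Du=0$, which has the same first differential, no continuous multiplier exists when $G=\sum u_n/n$.

The same example shows that alternative (A) has content in infinite codimension. Adjoin to $F=0$ a system of $\nu$ scalar equations of class $C''$, satisfied at the origin, and suppose that their second differentials there, and that of $G$, are compact. By the estimate just given, the $S^*$-component of an $\varepsilon$-Legendre pair has norm at most $\varepsilon$. Such a pair is therefore within $O(\varepsilon)$ of the space $\Lambda$ of solutions of the multiplier equation whose $S^*$-component is zero, and $\dim\Lambda\le\nu+1$. Thus (B) is false. If the origin is minimizing, there is an exact multiplier whose second variation has index at most $\nu$ on the common kernel of the differentials of $G$ and of all the constraints.
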